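# Adaptive Variance Reduction in Smoothing Splines under an Exact Bias Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the variance $V$ of a $p$th order smoothing spline can be lowered by an estimator whose bias may not exceed that of the spline at any regression function. Squared bias and variance are summed over the design points, and the smoothing parameter is nonrandom. For symmetric sub-Gaussian errors with known, well conditioned covariance, and for $V$ sufficiently large, we construct a nonlinear estimator that meets this constraint exactly. Its variance is nowhere more than negligibly above $V$. For regular designs and the usual order of the smoothing parameter, its variance is $o(V)$ at every function with $2p$ continuous derivatives, except for polynomials of degree below $p$. For regular designs, Gaussian errors and correct covariance weighting, we also prove lower bounds for all estimators meeting the constraint. No first order reduction is possible where the spline's squared bias is $o(\sqrt V)$. For Gaussian regression functions with a range of power law spectra, and expected squared bias of larger order than $\sqrt V$, we find the least average variance, including its constant.

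**Keywords:** Variance reduction; smoothing splines; bias-variance trade-off; aggregation; clustered/longitudinal data.

## 1 Introduction

We investigate when the variance of a smoothing spline can be reduced without any increase in bias. Paige et al. (2007) pursued this goal by applying the quadratic interpolation method of Cheng et al. (2007) to splines, and compared leading bias terms at a fixed smooth function. We impose the comparison at every regression function and at the actual sample size. Write $B^2$ and $V$ for the squared bias and variance of the spline, summed over the design points, with noise of order one. There are four main results.

(i) Suppose that the errors are symmetric and sub-Gaussian with known, well conditioned covariance, and that $V$ is large enough. Given a list of bounded linear smoothers that reproduce the same polynomials as the spline, we construct an estimator whose bias never exceeds $B$ and whose variance never exceeds $V$ by more than a negligible fraction. For a list of polynomial size, once $B^2\ge C\sqrt{V\log n}$ its variance is bounded, up to a factor near one and a lower order term, by that of any listed smoother whose bias at the true function is a fixed fraction below $B$ (Theorem 1).

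(ii) For regular designs and the usual order of the smoothing parameter, the reduction is unbounded. Apart from polynomials of degree below $p$, the variance is $o(V)$ for $C^{2p}$ functions, $O(V^{2p/\beta})$ for smoothness $\beta>2p$, and $O(\log^5n)$ for analytic functions (Theorem 2).

(iii) For Gaussian errors, correct weighting and regular designs, these qualifications are needed. Every other estimator that respects the bias constraint has larger variance than the spline at the excluded polynomials. No first order reduction is possible if $B^2=o(\sqrt V)$, and reduction by a power of $V$ requires $B^2\ge c\sqrt{V\log V}$ (Theorem 3).

(iv) In the same setting, for Gaussian regression functions with a range of power law spectra, the least average variance undergoes a transition when the expected value of $B^2$ is of order $\sqrt V$. We find its exact first order value on both sides (Theorem 4).

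Large gains at one fixed smooth function are easy to obtain from higher order smoothers; see Tsybakov (2009, section 1.2.4). The difficulty is to retain the bias bound at all other functions. For symmetric smoothers no linear estimator can do this while lowering the variance, in line with Cohen (1966). Oracle inequalities for combining linear smoothers, such as those of Kneip (1994), Leung and Barron (2006), Bellec (2018) and Bellec and Yang (2019), control only the sum of squared bias and variance. The two terms are separated by Low (1995) for linear functionals and by Derumigny and Schmidt-Hieber (2023) for integrated loss. The latter paper, which is closest to ours, bounds worst-case variance in terms of worst-case bias over a given smoothness class and expressly leaves adaptation aside.

Several ideas are borrowed. Preferring the least variable estimator that passes a bias check goes back to Lepski (1990). Protecting one favored predictor at exponentially small cost appears in online learning in Kapralov and Panigrahy (2011). Our lower bounds combine information inequalities (Hodges and Lehmann, 1951; Brown and Gajek, 1990) with the sign mixtures of testing theory (Ingster and Suslina, 2003). The same square root scale governs adaptive confidence balls (Baraud, 2004; Robins and van der Vaart, 2006).

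In section 2, we review quadratic interpolation and formulate the constraint. In section 3, we bound the spline eigenvalues. In section 4, we construct the estimator, and in section 5 we apply it to splines for univariate and clustered/longitudinal data. Section 6 gives lower bounds. Finally, in section 7, we compute optimal variance ratios.

## 2 Variance Reduction by Quadratic Interpolation

Consider the model
$$Y_i=\theta(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
with $n>p$ distinct fixed points $x_i\in[0,1]$ and centered errors with covariance matrix $\Sigma$. This matrix is diagonal in univariate regression and block diagonal for clustered data, where $n$ counts all observations. We also write $\theta$ for the vector $(\theta(x_i))$, which ranges over $\mathbb R^n$.

Let $\hat\theta_\lambda$ be the $p$th order spline and let $h=\lambda^{1/2p}$. Paige et al. (2007) use
$$\sum_{i=0}^2C_i(r)\,\hat\theta_\lambda\{x-(r+1-i)\delta h\},$$
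where the $C_i(r)$ are the Lagrange weights at $r$ for the nodes $-1,0,1$. This lowers the asymptotic variance by a bounded factor. Applied to a smooth $\theta$ itself, however, the formula has error $r(1-r^2)(\delta h)^3\theta^{(3)}(x)/6+o(h^3)$. In general this is negligible against the spline's bias, of order $h^{2p}$, only for $p=1$. Thus even the leading bias can change.

Let $|\cdot|$ be the Euclidean norm. For an estimator $T$ of the vector $\theta$ put
$$B_\theta(T)=|E_\theta T-\theta|,\qquad V_\theta(T)=E_\theta|T-E_\theta T|^2 .$$
For a reference smoother $SY$ put
$$R=I-S,\qquad b=R\theta,\qquad B=|b|,\qquad V=\operatorname{tr}(S\Sigma S^T).$$
We call $T$ *bias-safe* if it is integrable and $B_\theta(T)\le B$ for every $\theta\in\mathbb R^n$.

## 3 Spline Eigenvalues

Fix $C_0\ge 2$, and suppose that $\Sigma$ and a working covariance matrix $W$ have their eigenvalues in $[1/C_0,C_0]$. The generalized least squares spline (Lin et al., 2004) minimizes
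$$n^{-1}(Y-\theta)^TW^{-1}(Y-\theta)+\lambda\int_0^1\{\theta^{(p)}(x)\}^2dx .$$
The ordinary spline has $W=I$. The fitted values are $SY$ with $S=(I+n\lambda W\Omega)^{-1}$, where $\theta^T\Omega\theta$ is the roughness of the natural spline interpolating $\theta$.

Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $nW^{1/2}\Omega W^{1/2}$, of which the first $p$ vanish. Then $W^{-1/2}SW^{1/2}$ is symmetric, with eigenvalues $s_j=(1+\lambda\mu_j)^{-1}$. We put $r_j=1-s_j$. The operator norm satisfies $\|S\|\le C_0$, and $S$ fixes the space $\mathcal P$ of sampled polynomials of degree below $p$.

We call a sequence of designs *regular* if $\lambda\to0$ and, for some $\ell_n=o(\lambda^{1/2p})$, every subinterval of $[0,1]$ of length $\ell\ge\ell_n$ contains at least $n\ell/C_0$ design points. Bounds of the following kind are classical; see Speckman (1985).

**Lemma 1** *For every design, $\mu_j\ge cj^{2p}$ for $j>p$, and $\operatorname{dist}(\theta,\mathcal P)\le C(1+\lambda^{-1})|R\theta|$. For regular designs, $\mu_j\le Cj^{2p}$ for $j\le1/(2\ell_n)$, and $V\asymp\lambda^{-1/2p}=o(n)$. The constants depend only on $p$ and $C_0$.*

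**Proof.** For $k\le n$, split $[0,1]$ into at most $2k$ intervals, each having length at most $1/k$ and at most $2n/k$ design points. Require the derivatives of order below $p$ of the interpolating spline to vanish at the left endpoints. Under these at most $2kp$ linear conditions, Taylor's formula gives $|\theta|^2\le2nk^{-2p}\theta^T\Omega\theta$. By the minimax principle, $\mu_j\ge ck^{2p}$ for $j>2kp$. A single interval likewise gives $\mu_{p+1}\ge c$. This proves the lower bound. The distance bound follows because $1/r_{p+1}\le C(1+\lambda^{-1})$.

For the upper bound, take $j$ disjoint translates of a smooth bump of width $1/j$ that equals one on its middle half. A combination with coefficient vector $a$ has roughness at most $Cj^{2p-1}|a|^2$ and squared sample norm at least $cn|a|^2/j$. Its natural spline interpolant is no rougher, so the minimax principle applies again. Finally, $V\asymp\sum s_j^2$ and $\ell_n\ge1/(n+1)$. $\square$

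## 4 Variance Reduced Estimators for General Linear Smoothers

In this section $S=A_0$ may be any smoother, and $A_1,\dots,A_M$ are its competitors. These could include quadratic interpolation estimators, after correction to reproduce $\mathcal P$. Put $v_k=\operatorname{tr}(A_k\Sigma A_k^T)$, so that $v_0=V$. We assume the following conditions.

(A1) $\epsilon=\Sigma^{1/2}\xi$, where $\Sigma$ is known and has eigenvalues in $[1/C_0,C_0]$. The $\xi_i$ are independent and symmetric, with variance one and $E\exp(\xi_i^2/C_0^2)\le2$.

(A2) For $0\le k\le M$, $\|A_k\|\le C_0$, $v_k\ge1/C_0$, and $A_k$ fixes every vector of a subspace $\mathcal P$. The bound on $v_k$ is automatic if $\mathcal P\ne\{0\}$.

(A3) For some $K\ge1$, $\operatorname{dist}(\theta,\mathcal P)\le K|R\theta|$ for all $\theta$.

Choose $\eta\in(0,1/4]$ and $t\ge1$. With $C_*$ the constant of Theorem 1, set
$$\gamma=\frac{\log(M+1)}{\eta},\qquad L=4t+\gamma\log(C_0V),\qquad \Lambda=\frac{2L}{\eta},\qquad \tau=\frac{C_*\sqrt{Vt}}{\eta}.$$
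Only the competitors in $\mathcal K=\{k:\sqrt{v_k}\le(1-\eta)\sqrt V\}$ are used. For $k\in\mathcal K$ and $0\le u\le1$, let $E_k=A_k-S$ and
$$g_k(u)=B^2-|b-uE_k\theta|^2=2u\,b^TE_k\theta-u^2|E_k\theta|^2,\qquad f_k=\frac{|E_k^Tb|^2}{4C_0^2}.$$
Thus $g_k(u)$ is the squared bias saved by moving a fraction $u$ of the way from $S$ to $A_k$. Define
$$\Gamma=\max\Big\{\tau,\ \max_{k,u}g_k(u),\ \max_kf_k\Big\}\le\max(\tau,B^2),\qquad \rho_k=\frac{g_k(1)^+}{\Gamma}.$$
Here $x^+$ and $x^-$ denote positive and negative parts. We obtain $\hat g_k(u),\hat f_k,\hat\Gamma$ and $\hat\rho_k$ by replacing each quadratic form $\theta^TG\theta$ by its unbiased estimate $Y^TGY-\operatorname{tr}(G\Sigma)$.

Let $\varphi(x)=0$ for $x\le\eta/2$, let $\varphi(x)=1$ for $x\ge\eta$, and in between let
$$\varphi(x)=\frac{e^{L(2x/\eta-1)}-1}{e^L-1}.$$
Put $q_0=1$ and $q_k=(V/v_k)^\gamma\varphi(\hat\rho_k)$ for $k\in\mathcal K$, and let $w_k=q_k/\sum_lq_l$. Our variance reduced estimator is
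$$\tilde\theta=(1-\kappa)T_0+\kappa Y,\qquad T_0=\sum_{k\in\mathcal K\cup\{0\}}w_kA_kY,\qquad\kappa=e^{-2t}. \tag{1}$$

**Theorem 1** *Assume (A1)–(A3). There is a constant $C_*$, depending only on $C_0$, with the following property. If*
$$e^t\ge C_*MK(1+n/V)\qquad\text{and}\qquad V\ge C_*\eta^{-4}\Lambda^2t, \tag{2}$$
*then for every $\theta\in\mathbb R^n$,*
$$B_\theta(\tilde\theta)\le B, \tag{3}$$
$$V_\theta(\tilde\theta)^{1/2}\le(1+e^{-t})V^{1/2}. \tag{4}$$
*If also $B^2\ge\tau$, then for every $k$ such that $|A_k\theta-\theta|^2\le(1-2\eta)B^2$,*
$$V_\theta(\tilde\theta)^{1/2}\le(1+2\eta)v_k^{1/2}+C_*\Lambda\Big\{t\Big(1+\frac V{\eta B^2}\Big)\Big\}^{1/2}+e^{-t}V^{1/2}. \tag{5}$$

**Remark** Let $\eta$ be fixed, let $M$ and $K$ be at most powers of $n$, and let $V\ge n^c$. For large $n$, condition (2) permits any $t$ between $C\log n$ and $c'V^{1/3}$. The excess in (4) can therefore be made exponentially small. If $t\asymp\log n$ and $B^2\ge cV$, the square of the middle term in (5) is $O(\log^5n)$.

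**Remark** The smoother $S$ is nonrandom and $\Sigma$ is known. The theorem does not cover cross-validated $\lambda$ or estimated covariances, and we have not computed a numerical value of $C_*$.

Two difficulties arise in the proof. A rare wrong choice of smoother creates bias, whereas (3) allows none when $B=0$. Also, switching between smoothers can create variance of order $B^2$, which is unbounded. Symmetry and the small term $\kappa Y$ deal with the first difficulty. Measuring gains on the estimated scale $\hat\Gamma$ deals with the second.

**Proof of Theorem 1.** Constants $C,C_1,C_2$ depend only on $C_0$, and $C_*$ is chosen last. By (2), $t$ is large, $2M\le e^t$, $K\le e^t$, $\Lambda^2\le V$, and
$$\Gamma\ge\tau\ge\max(\Lambda,\ C_*t/\eta^2).$$
Unmarked sums over $k$ run over $\mathcal K$, and $w_+=1-w_0$.

*Step 1: deviations.* For a vector $a$, a matrix $G$ and $z\ge0$, each of the inequalities
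$$|a^T\xi|\le C|a|\sqrt z,\qquad|\xi^TG\xi-\operatorname{tr}G|\le C(\|G\|_F\sqrt z+\|G\|z),\qquad\big||G\xi|-\|G\|_F\big|\le C\|G\|\sqrt z$$
fails with probability at most $2e^{-z}$, where $\|\cdot\|_F$ is the Frobenius norm. The first is the sub-Gaussian Hoeffding inequality. The others are Theorems 1.1 and 2.1 of Rudelson and Vershynin (2013).

Let $\mathcal G$ consist of the symmetric matrices of the forms $b^TE_k\theta$, $|E_k\theta|^2$ and $f_k$, for $k\in\mathcal K$. Each $G\in\mathcal G$ annihilates $\mathcal P$ and has $\|G\|\le C$ and $\|G\|_F\le C\sqrt V$. For the three types, $|G\theta|$ is at most $C(|E_k\theta|+|E_k^Tb|)$, $C|E_k\theta|$ and $C|E_k^Tb|$, respectively.

Let $Z$ be the least $z\ge t$ such that, for all $G\in\mathcal G$ and $k\in\mathcal K\cup\{0\}$,
$$|\theta^TG\epsilon|\le C_1|G\theta|\sqrt z,\qquad|\epsilon^TG\epsilon-\operatorname{tr}(G\Sigma)|\le C_1(\sqrt{Vz}+z),$$
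$$|b^TE_k\epsilon|\le C_1|E_k^Tb|\sqrt z,\qquad\big||A_k\epsilon|-\sqrt{v_k}\big|\le C_1\sqrt z .$$
For a unit vector $a$ put $H_a=\max_k|a^TE_k\epsilon|$. For suitable $C_1$, a union bound gives
$$P(Z>z)\le e^{-20z},\qquad P(H_a>C_1\sqrt z)\le e^{-20z}\qquad(z\ge t). \tag{6}$$
In particular, $EZ^2+EH_a^4\le Ct^2$. Let $\mathcal E=\{Z=t\}$.

*Step 2: accuracy of the estimated gains.* By the definition of $\Gamma$,
$$u^2|E_k\theta|^2=4g_k(u/2)-2g_k(u)\le4\Gamma+2g_k(u)^-,\qquad|E_k^Tb|^2\le C\Gamma. \tag{7}$$
Consequently
$$|\hat g_k(u)-g_k(u)|\le C\Big[\{(\Gamma+g_k(u)^-)Z\}^{1/2}+\sqrt{VZ}+Z\Big]\le\delta\,(\Gamma+g_k(u)^-), \tag{8}$$
and $|\hat f_k-f_k|\le\delta\Gamma$, where
$$\delta=C_2\Big\{\sqrt{Z/\Gamma}+(\sqrt{VZ}+Z)/\Gamma\Big\}.$$

Suppose that $\delta\le1$. Considering the two signs of $g_k(u)$ in (8) gives $|\hat g_k(u)^+-g_k(u)^+|\le\delta\Gamma$. Hence $|\hat\Gamma-\Gamma|\le\delta\Gamma$. Since $\hat\rho_k\le1$, it follows that
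$$|\hat\rho_k-\rho_k|\le2\delta. \tag{9}$$
For $k\in\mathcal K$, a positive weight $w_k$ requires $\hat\rho_k>\eta/2$. By (7) and (9),
$$\delta\le\eta/8\ \text{ and }\ w_k>0\quad\Longrightarrow\quad g_k(1)\ge\eta\Gamma/4\ \text{ and }\ |E_k\theta|\le2\sqrt\Gamma. \tag{10}$$
On $\mathcal E$, $\delta$ takes its smallest possible value $\delta_0$. The definition of $\tau$ gives $\delta_0\le\eta/8$ when $C_*$ is large.

*Step 3: stability of the weights.* Write $q_k(x)$ and $w_k(x)$ for the weights with $\hat\rho$ replaced by a vector $x$. The logarithm of $\varphi+(e^L-1)^{-1}$ is $\Lambda$-Lipschitz, and
$$\sum_k\frac{(V/v_k)^\gamma}{e^L-1}\le2Me^{-4t}\le e^{-3t}.$$
If $\max_k|x_k-x_k'|\le\Delta\le2/\Lambda$, it follows that
$$\sum_k|w_k(x)-w_k(x')|\le\frac{2\sum_k|q_k(x)-q_k(x')|}{1+\sum_kq_k(x)}\le C\Lambda\Delta\{w_+(x)+e^{-3t}\}. \tag{11}$$

*Step 4: the bias when $B\ge1$.* Let $U(Y)=\sum_kw_kE_kY$, so that $E_\theta T_0-\theta=-b+E_\theta U$. Write $E_\theta U=b_1+b_2+b_3$, where
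$$b_1=E\Big[\sum_kw_kE_k\theta;\mathcal E\Big],\qquad b_2=E\Big[\sum_kw_kE_k\epsilon;\mathcal E\Big],\qquad b_3=E[U;\mathcal E^c].$$
Put $\omega=E[w_+;\mathcal E]$. By (10) and convexity,
$$|b-b_1|^2\le B^2-\omega\eta\Gamma/4,\qquad|b_1|\le2\omega\sqrt\Gamma .$$
By (7), $|b^Tb_2|\le C\omega\sqrt{\Gamma t}$. For each unit vector $a$ we have $a^Tb_2\le E[w_+H_a;\mathcal E]$, so (6) gives $|b_2|\le C\sqrt t(\omega+e^{-10t})$. Therefore
$$|b-b_1-b_2|^2\le B^2-\omega\{\eta\Gamma/4-C\sqrt{\Gamma t}-Ct\}+Cte^{-20t}.$$
The expression in braces is nonnegative because $\Gamma\ge C_*t/\eta^2$.

By (A2) and (A3), $|E_k\theta|\le CKB$, and so $|b_3|\le CKBe^{-20t}+C\sqrt t\,e^{-10t}$. Altogether,
$$B_\theta(T_0)\le B+Ce^{-9t}(1+B)\le(1+\kappa)B .$$

*Step 5: the bias when $B<1$.* The map $U$ is odd, locally Lipschitz, and invariant under translation by $\mathcal P$. Hence $EU(\epsilon)=0$, and we may assume that $|\theta|\le KB\le K$.

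For $0<s\le1$, let $Z_s$ be the variable $Z$ for the parameter $s\theta$. At this parameter $\rho_k\le1/\tau<\eta/4$. If $Z_s=t$, then (9) gives $\hat\rho_k<\eta/2$ for all $k$, so $U$ vanishes in a neighborhood of $s\theta+\epsilon$.

Along the path $s\theta+\epsilon$, each estimated form has derivative $2\theta^TG(s\theta+\epsilon)$, whose modulus is at most $C|\theta|(K+\sqrt{Z_s})$. Since $\hat\Gamma\ge\tau$, we have $|d\hat\rho_k/ds|\le C|\theta|(K+\sqrt{Z_s})/\tau$ for almost every $s$. Now (11) and $\Lambda\le\tau$ give
$$\Big|\frac d{ds}a^TU(s\theta+\epsilon)\Big|\le C|\theta|\,\{1+(K+\sqrt{Z_s})(K+H_a)\}\,1\{Z_s>t\}.$$
Integrate over $s$, take expectations, and use (6) with the Cauchy–Schwarz inequality. This gives
$$|E_\theta U|\le CK^3te^{-10t}B\le\kappa B .$$
In both cases, then, $B_\theta(\tilde\theta)=(1-\kappa)B_\theta(T_0)\le(1-\kappa^2)B$. This proves (3).

*Step 6: the variability caused by the weights.* Define the nonrandom vector $m=\sum_kw_k(\rho)E_k\theta$ if $\Lambda\delta_0\le1$, and $m=0$ otherwise. If $w_k(\rho)>0$, then $|E_k\theta|\le2\sqrt\Gamma$ by (7), so $|m|\le2\sqrt\Gamma$. Put
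$$d=\Big|\sum_kw_kE_k\theta-m\Big|.$$
If $\Lambda\delta\le1$, then $\Lambda\delta_0\le1$ and $\delta\le\eta/8$. In that case (9)–(11) give
$$d\le C\Lambda\delta\sqrt\Gamma\,(w_++e^{-3t}). \tag{12}$$
If $\Lambda\delta_0>1$, then $d\le2\sqrt\Gamma\,w_+$ on $\mathcal E$. Thus, on $\mathcal E$,
$$d\le D(w_++e^{-3t}),\qquad D=C\sqrt\Gamma\min(1,\Lambda\delta_0).$$
By (2),
$$D^2\le C\Lambda^2t+C\min(\Gamma,\Lambda^2Vt/\Gamma)\le C(\Lambda^2t+\Lambda\sqrt{Vt})\le\eta^2V/4. \tag{13}$$

We also need the bound $d^2\le CVZ$, valid everywhere and for all $\theta$. If $\Lambda\delta\le1$, then (12) gives
$$d^2\le C\Gamma\min(1,\Lambda^2\delta^2)\le C\{\Lambda^2Z+\Lambda(\sqrt{VZ}+Z)\}\le CVZ .$$
If $\Lambda\delta>1$, the definition of $\delta$ gives $\Gamma\le CVZ$. When $w_k>0$ we have $\hat g_k(1)>0$, so the first inequality in (8) yields $g_k(1)^-\le CVZ$. The bound on $d$ then follows from (7).

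*Step 7: the variance.* Let $X=|T_0-S\theta-m|$. Then $V_\theta(T_0)\le EX^2$ and
$$X\le d+w_0|S\epsilon|+\sum_kw_k|A_k\epsilon|. \tag{14}$$
In particular $X^2\le CVZ$, so (6) gives $E[X^2;\mathcal E^c]^{1/2}\le e^{-3t}\sqrt V$.

On $\mathcal E$, every $k\in\mathcal K$ satisfies
$$|A_k\epsilon|\le|S\epsilon|-\eta\sqrt V+2C_1\sqrt t\le|S\epsilon|-\eta\sqrt V/2 .$$
With (13) and (14), this gives $X\le|S\epsilon|+e^{-3t}\sqrt V$ on $\mathcal E$. Hence $V_\theta(T_0)^{1/2}\le(1+2e^{-3t})\sqrt V$. Passing from $T_0$ to $\tilde\theta$ adds at most $\kappa\sqrt{C_0n}\le e^{-3t/2}\sqrt V$. This proves (4).

If the index $k$ in (5) is not in $\mathcal K$, then $\sqrt V\le(1+2\eta)\sqrt{v_k}$, and (4) implies (5). Otherwise the hypotheses give $2\eta B^2\le\Gamma\le B^2$ and $\rho_k\ge2\eta$. On $\mathcal E$ we then have $q_k=(V/v_k)^\gamma$. Since $q_lv_l^\gamma\le V^\gamma$ for every $l\in\mathcal K\cup\{0\}$, Jensen's inequality yields
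$$\sum_lw_l\sqrt{v_l}\le\Big(\sum_lw_lv_l^\gamma\Big)^{1/2\gamma}\le(M+1)^{1/2\gamma}\sqrt{v_k}=e^{\eta/2}\sqrt{v_k}.$$
By (14), $X\le e^{\eta/2}\sqrt{v_k}+C_1\sqrt t+2D$ on $\mathcal E$. By (13), $D^2\le C\Lambda^2t\{1+V/(\eta B^2)\}$. The contributions of $\mathcal E^c$ and $\kappa Y$ are as before, and (5) follows. $\square$

## 5 Variance Reduced Spline Estimators for Univariate and Clustered/Longitudinal Models

Now let $S$ be the spline of section 3, with any working covariance $W$ allowed there. As competitors take the least squares projections onto piecewise polynomials of degree $d$ on $k$ equal intervals, for $p\le d\le n$ and $1\le k\le n$. Define $\tilde\theta$ by (1), with $\eta=1/4$ and $t=(2p+4)\log n$.

**Theorem 2** *Assume (A1), a regular design, and $cn^{-2p/(4p+1)}\le\lambda\le n^{-c}$ for some $c>0$. For all sufficiently large $n$, simultaneously for every $\theta\in\mathbb R^n$,*
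$$B_\theta(\tilde\theta)\le B,\qquad V_\theta(\tilde\theta)\le(1+n^{-5})V .$$
*If $\theta(\cdot)$ is a fixed function that is not a polynomial of degree below $p$, then*
$$V_\theta(\tilde\theta)=\begin{cases}o(V)&\text{if }\theta\in C^{2p}[0,1],\\ O(V^{2p/\beta})&\text{if }\theta\text{ has Hölder smoothness }\beta>2p,\\ O(\log^5n)&\text{if }\theta\text{ is analytic on }[0,1].\end{cases}$$

**Remark** The lower limit on $\lambda$ is the usual order that balances interior squared bias and variance. For an analytic function, the variance per design point falls from order $n^{-4p/(4p+1)}$ at this $\lambda$ to $O(n^{-1}\log^5n)$. No boundary conditions are imposed on $\theta$.

**Proof of Theorem 2.** We have $M\le n^2$, and Lemma 1 gives $K\le Cn^{2p}$ and $V\ge n^{c'}$. Also $\Lambda^2t=O(\log^5n)$. Thus (2) holds for large $n$, and (3) and (4) give the first assertion.

A continuous function that is not a polynomial of degree below $p$ has a nonzero $p$th divided difference. This difference stays away from zero as its nodes move in $p+1$ small disjoint closed intervals. Every polynomial of degree below $p$ must therefore differ from $\theta$ by a fixed amount throughout one of these intervals. By regularity, $\operatorname{dist}(\theta,\mathcal P)^2\ge c_\theta n$. Lemma 1 now gives
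$$B^2\ge c_\theta'n\lambda^2\ge c_\theta''V,$$
which exceeds $\tau$ for large $n$. By (5), $V_\theta(\tilde\theta)=O(kd+\log^5n)$ for any pair $(k,d)$ whose projection has squared bias at most $c_\theta'n\lambda^2/2$.

For Hölder smoothness $\beta$, Taylor polynomials of fixed degree have uniform error $O(k^{-\beta})$, so $k=O(\lambda^{-1/\beta})$ suffices. For $\theta\in C^{2p}$, those of degree $2p$ have error $o(k^{-2p})$, so $k=o(\lambda^{-1/2p})$ suffices. For analytic $\theta$, polynomial approximation converges geometrically, so $k=1$ and $d=O(\log n)$ suffice. Since $V\asymp\lambda^{-1/2p}$, the result follows. $\square$

## 6 Limits of Variance Reduction

In this section and the next, the errors are Gaussian, $W=\Sigma$, and bias and variance are measured in the norm $|\Sigma^{-1/2}\cdot|$. For independent errors of unit variance, this is the norm used so far. In the eigenbasis of section 3 the model becomes
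$$Y_j=\theta_j+\xi_j,\qquad S=\operatorname{diag}(s_j),\qquad B^2=\sum r_j^2\theta_j^2,\qquad V=\sum s_j^2,$$
with independent standard normal $\xi_j$. Theorem 1 applies in these coordinates, with $\mathcal P$ spanned by the first $p$ coordinate vectors.

**Theorem 3** *Let $T$ be any bias-safe estimator.*

*(a) If $\theta\in\mathcal P$, then $V_\theta(T)>V$ unless $T=SY$ almost everywhere.*

*(b) For regular designs and large $n$, $V_\theta(T)\ge cV\exp(-CB^4/V)$ for every $\theta$.*

*(c) For regular designs and any sequence of parameters with $B^2=o(\sqrt V)$, we have $V_\theta(T)\ge\{1-o(1)\}V$, uniformly in $T$.*

**Remark** By (a), the excess in (4) cannot be removed entirely. A linear estimator has constant variance, so (a) also rules out every linear bias-safe reduction.

**Remark** By (b), a reduction by a factor $V^{-c}$ requires $B^2\ge c'\sqrt{V\log V}$. When $V\ge n^c$, this matches the threshold $\tau\asymp\sqrt{V\log n}$ of Theorem 1 for fixed $\eta$ and polynomial $M$. At that threshold, (5) already gives variance $O(v_k+\sqrt V\log^5n)$.

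**Proof of Theorem 3.** We may assume that $V_\theta(T)<\infty$. Write $m(\theta)=E_\theta T$, so that $\partial_jm_j(\theta)=E_\theta(T_j\xi_j)$.

For (a), the constraint gives $m(\theta)=\theta$ and $|m(\theta+xe_j)-\theta-xe_j|\le r_j|x|$ for all real $x$. Hence $E_\theta(T_j\xi_j)\ge s_j$. By the Cauchy–Schwarz inequality, $\operatorname{Var}_\theta(T_j)\ge s_j^2$, with equality only if $T_j=\theta_j+s_j\xi_j=s_jY_j$.

For (b) and (c), choose an index set $J$ and numbers $u_j>0$. Let $h_j=\pm\sqrt{u_j}$ with independent fair signs for $j\in J$, and let $h_j=0$ otherwise. Put
$$\psi_j=u_j^{-1}E_h\Big[h_j\frac{dP_{\theta+h}}{dP_\theta}\Big],\qquad a_j=E_\theta(T_j\psi_j)=u_j^{-1}E_h[h_jm_j(\theta+h)].$$
Then $E_\theta\psi_j=0$ and
$$E_\theta\psi_j^2=\frac{\sinh u_j}{u_j}\prod_{i\in J,\,i\ne j}\cosh u_i\le\exp\Big(\frac12\sum_Ju_i^2\Big).$$
Therefore
$$V_\theta(T)\ge\exp\Big(-\frac12\sum_Ju_j^2\Big)\sum_Ja_j^2. \tag{15}$$
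The Cauchy–Schwarz inequality also gives $E_h\{m_j(\theta+h)-\theta_j-h_j\}^2\ge u_j(1-a_j)^2$. Averaging the bias constraint over $h$, we obtain
$$\sum_Ju_j\{(1-a_j)^2-r_j^2\}\le B^2. \tag{16}$$

For (b), the case $B=0$ is covered by (a). Otherwise take $J=\{j:s_j\ge1/2\}$ and $u_j=4B^2/|J|$. By Lemma 1, $|J|\asymp V$. Inequality (16) gives $\sum_J(1-a_j)^2\le|J|/2$, whence $\sum_Ja_j^2\ge(1-2^{-1/2})^2|J|$. Now apply (15).

For (c), fix $x>0$ and $r\in(0,1/2)$. Take $J=\{j:r_j\ge r\}$ and $u_j=xV^{-1/2}s_j/r_j$, so that $\sum_Ju_j^2\le x^2/r^2$. We have
$$(1-a_j)^2-r_j^2\ge2r_j(s_j-a_j),\qquad a_j^2\ge s_j^2-2s_j(s_j-a_j).$$
Thus (16) gives $\sum_Ja_j^2\ge\sum_Js_j^2-B^2\sqrt V/x$. By Lemma 1, at most $p+Cr^{1/2p}V$ indices lie outside $J$. Hence
$$\frac{V_\theta(T)}V\ge e^{-x^2/2r^2}\Big(1-Cr^{1/2p}-\frac pV-\frac{B^2}{x\sqrt V}\Big).$$
Let $n\to\infty$, then $x\to0$, and then $r\to0$. $\square$

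## 7 Optimal Variance Ratios

To find the exact amount of reduction, we average over random regression functions of a given smoothness. Put $z_j=\lambda\mu_j$ and fix
$$\frac1{2p}<\alpha<2+\frac1{2p}.$$
Let $\theta_j=0$ for $j\le p$. For $j>p$, let the $\theta_j$ be independent $N(0,\zeta_nz_j^{-\alpha})$ variables, where $\zeta_n>0$ is arbitrary. Write $\bar E$ for expectation over $\theta$, and put $\bar B^2=\bar EB^2$.

The diagonal smoother with entries $(1+yz_j^\alpha)^{-1}$ has average squared bias $\zeta_nQ(y)$, where
$$Q(y)=\sum_{j>p}\frac{y^2z_j^\alpha}{(1+yz_j^\alpha)^2}.$$
This function increases from $0$ to $\sum_{j>p}z_j^{-\alpha}$, so there is a unique $y_n$ with $\zeta_nQ(y_n)=\bar B^2$. Define
$$V^*=\sum_{j>p}(1+y_nz_j^\alpha)^{-2},\qquad V_{\min}=\inf\{\bar EV_\theta(T):T\text{ bias-safe}\}.$$

**Theorem 4** *In the Gaussian setting of section 6, $V_{\min}\ge V^*$ for every $n$. For regular designs,*
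$$V_{\min}\sim\begin{cases}V&\text{if }\bar B^2/\sqrt V\to0,\\ V^*&\text{if }\bar B^2/\sqrt V\to\infty.\end{cases} \tag{17}$$
*If also $\lambda\le n^{-c}$ for some $c>0$, there is one sequence of bias-safe estimators, not depending on $\alpha$ or $\zeta_n$, whose average variance is $\{1+o(1)\}V^*$ whenever $\bar B^2\ge\sqrt V\log n$.*

**Remark** The case $\alpha=1$ corresponds to the integrated Brownian motion prior of Wahba (1978). There $y_n=1$ and $V^*=V-p$, so no first order reduction is possible on average. In particular, no bias-safe estimator can reduce the variance by a fixed factor at almost every function as $V\to\infty$.

**Proof of Theorem 4.** Let $T$ be bias-safe with finite average variance, and put $a_j=\bar E\,\partial_jm_j(\theta)$ for $j>p$. The Cauchy–Schwarz inequality gives $\bar EV_\theta(T)\ge\sum a_j^2$. Gaussian integration by parts gives
$$\bar E[\theta_j\{m_j(\theta)-\theta_j\}]=\zeta_nz_j^{-\alpha}(a_j-1).$$
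A second use of Cauchy–Schwarz, with the bias constraint, yields $\sum z_j^{-\alpha}(1-a_j)^2\le Q(y_n)$. The function $a^2+(y_nz_j^\alpha)^{-1}(1-a)^2$ is minimized at $a=(1+y_nz_j^\alpha)^{-1}$. Summing over $j$ shows that $\sum a_j^2\ge V^*$.

If $\bar B^2/\sqrt V\to0$, then $B^2/\sqrt V\to0$ in probability. Theorem 3(c) and the choice $T=SY$ give the first case of (17).

For the remaining assertions we first find a suitable competitor. By Lemma 1, $z_j\ge c(j/V)^{2p}$ for all $j>p$. Also $z_j\le C(j/V)^{2p}$ for $j$ up to any fixed multiple of $V$, when $n$ is large. Since $2p(2-\alpha)>-1$ and $2p\alpha>1$, comparison with integrals gives
$$\bar B^2=\zeta_n\sum_{j>p}\frac{z_j^{2-\alpha}}{(1+z_j)^2}\asymp\zeta_nV,\qquad Q(y)\asymp y^{1-1/(2p\alpha)}V .$$
The second relation holds for each fixed $y$ and large $n$, with constants independent of $y$. Hence $y_n$ stays in a compact subset of $(0,\infty)$, and $V^*\asymp V$.

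Let $I_N=\{j:1/N\le z_j\le N\}$. The same comparison shows that the indices outside $I_N$ contribute fractions of $\bar B^2$ and of $V$ whose upper limits in $n$ tend to zero as $N\to\infty$. Let $A(\alpha',y,N)$ be diagonal, with entries $(1+yz_j^{\alpha'})^{-1}$ on $I_N$ and $s_j$ elsewhere.

Fix $\vartheta\in(0,1/4)$. Replacing $y_n$ by $(1-\vartheta/5)y_n$ multiplies $V^*$ by at most $1+\vartheta/2$. It lowers $Q$ by at least $c\vartheta V$, because all terms decrease and at least $cV$ of them have $z_j\asymp1$. Now take $N$ large. The set $I_N$ has $O(V)$ elements, and on it the entries of $A$ are uniformly continuous in $(\alpha',y)$ on compact sets. There are therefore $\eta_0>0$ and a finite set of positive rational triples such that, for each large $n$, one of the corresponding matrices satisfies
$$\operatorname{tr}A^2\le(1+\vartheta)V^*,\qquad\bar E|A\theta-\theta|^2\le(1-3\eta_0)\bar B^2. \tag{18}$$

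Both $B^2$ and $|A\theta-\theta|^2$ are weighted sums of independent $\chi^2_1$ variables. Their largest weights are $O\{\zeta_n\max(1,\lambda^{2-\alpha})\}=o(\bar B^2)$. By Chebyshev's inequality, with probability tending to one,
$$B^2\ge\bar B^2/2,\qquad B^2-|A\theta-\theta|^2\ge2\eta_0B^2. \tag{19}$$

Suppose that $\bar B^2/\sqrt V\to\infty$. Apply Theorem 1 to the coordinates in $I_N$ alone, with the single competitor $A$, $\mathcal P=\{0\}$, $K=1+N$ and $\eta=\min(\eta_0,\vartheta)$. The dimension and the spline variance of this subproblem are both of order $V$. Hence (2) holds for any sufficiently large *fixed* $t$ and all large $n$, with $\tau=O(\sqrt V)$ and $\Lambda=O(\log V)$. Use $s_jY_j$ in the other coordinates. Since squared norms add, the resulting estimator is bias-safe, and its variance is everywhere at most $4V$.

On the event (19), all of the bias saving occurs in $I_N$. The squared bias of the subproblem thus lies between $2\eta_0B^2$ and $B^2$, and the hypotheses of (5) hold for large $n$. The total variance on this event is at most
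$$(1+2\vartheta)^2(1+\vartheta)V^*+Ce^{-t}V+o(V).$$
Letting $n\to\infty$, then $t\to\infty$, and then $\vartheta\to0$ proves the second case of (17).

For the adaptive estimator, enumerate the positive rational triples and use the first $\lceil\log n\rceil$ matrices $A(\alpha',y,N)$ as competitors on all coordinates. Take $\eta=(\log n)^{-1/4}$ and $t=(2p+4)\log n$. The conditions of Theorem 1 hold for large $n$, and we use $SY$ for the other $n$. Here $\tau=O\{\sqrt V(\log n)^{3/4}\}=o(\bar B^2)$. The list eventually contains the finite set used in (18). Applying (5) on the event (19), and (4) off it, bounds the average variance by $\{1+\vartheta+o(1)\}V^*$. Since $\vartheta$ is arbitrary, the proof is complete. $\square$

The ratio $V^*/V$ has an explicit limit under the additional assumption that $\mu_j\sim cj^{2p}$ uniformly for $j\asymp V$. Eigenvalue asymptotics of this kind are given by Speckman (1985). Put $\nu=2p\alpha$ and
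$$I(\nu)=\int_0^\infty\frac{dx}{(1+x^\nu)^2},\qquad J(\nu,q)=\int_0^\infty\frac{x^{2q-\nu}}{(1+x^q)^2}\,dx .$$
By the tail bounds in the proof, the sums defining $V$, $V^*$, $\bar B^2$ and $Q$ converge, after scaling, to the corresponding integrals. The filter $\{1+(x/h)^\nu\}^{-1}$ has variance $hI(\nu)$ and squared bias $h^{1-\nu}J(\nu,\nu)$. For the spline these quantities are $I(2p)$ and $J(\nu,2p)$. Equating the biases gives
$$\frac{V^*}V\to\frac{I(\nu)}{I(2p)}\Big\{\frac{J(\nu,\nu)}{J(\nu,2p)}\Big\}^{1/(\nu-1)},\qquad1<\nu<4p+1. \tag{20}$$

| | $\nu=2$ | $\nu=3$ | $\nu=4$ | $\nu=6$ | $\nu=8$ |
|---|---|---|---|---|---|
| $p=1$ | 1 | 0.922 | 0.750 | – | – |
| $p=2$ | 0.889 | 0.980 | 1 | 0.955 | 0.825 |
| $p=3$ | 0.810 | 0.924 | 0.974 | 1 | 0.985 |

Table 1: Optimal Variance Ratios from (20). Dashes lie outside its range.

The exponent $\nu$ corresponds to smoothness $(\nu-1)/2$. The table shows that only modest reductions are available to any bias-safe estimator when the smoothness is near $p-1/2$. The ratio (20) tends to zero as the smoothness approaches $2p$, which is where the unbounded reductions of Theorem 2 begin.
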